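# How Far Can Conservative $p$-Values Be Corrected without Losing Independence or Joint Validity?

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider one-sided tests for $m$ unit-variance normal statistics whose means are drawn from an unknown prior. Conventional $p$-values are conservative when null means can be negative. Seo, Lim, Choi and Jeong propose correcting them from the data and then running a standard procedure unchanged. We determine how far such a correction can go if its output must keep, under every prior, the joint behavior that standard procedures assume.

Suppose first that the null $p$-values must remain valid and independent, both of one another and of the non-null ones. For $m\ge3$, every permutation-symmetric correction is then equivalent to transforming each statistic separately, and it improves no non-null $p$-value.

Suppose instead that the null $p$-values need only dominate independent uniforms. At every prior with mass on both sides of zero, we characterize the attainable limits exactly by an entropy inequality, which the oracle $p$-values always violate. At each such prior we also find, for all but countably many levels, the best asymptotic power of the Benjamini–Hochberg (BH) procedure. It is attained without knowledge of the prior and strictly exceeds the power of conditional BH. It is strictly below the oracle power whenever the support of the prior has a finite accumulation point. In a two-point example it is below $0.09$, while the oracle power exceeds $0.95$.

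## 1 Introduction

### 1.1 Correcting Conservative $p$-Values

Let $Z_i\sim N(\mu_i,1)$ for $i\in[m]$, and consider testing
$$H_{0,i}:\mu_i\le0\quad\text{vs.}\quad H_{1,i}:\mu_i>0$$
with false discovery rate (FDR) at most $q\in(0,1)$. Throughout, a bar denotes a survival function. The conventional $p$-value $p_i^{\rm std}=\bar\Phi(Z_i)$ is conservative when $\mu_i<0$.

Seo et al. (2025) estimate the marginal null distribution $F_0$ in order to approximate the oracle $p$-values $\bar F_0(Z_i)$. The attraction of this approach is that the multiple testing procedure need not change. As they point out, however, their $p$-values share an estimate and are therefore dependent, so the usual guarantees do not apply. We ask whether a better construction could remove this defect, and how much of the oracle's advantage would remain.

### 1.2 Problem Setting

We use the hierarchical model of Seo et al.:
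$$\mu_i\overset{\rm iid}{\sim}G=\pi_0M_0+\pi_1M_1,\qquad Z_i\mid\mu_i\overset{\rm ind}{\sim}N(\mu_i,1),$$
where $M_0$ is a distribution on $(-\infty,0]$ and $M_1$ is one on $(0,\infty)$. The null, non-null and marginal densities of $Z_i$ are $f_0,f_1,f$, with distribution functions $F_0,F_1,F$. Let $\mathcal H_0=\{i:\mu_i\le0\}$. The true positive rate (TPR) is the expected fraction of non-null hypotheses that are rejected. We call $G$ *mixed* if it charges both $(-\infty,0)$ and $(0,\infty)$, so that there are both conservative nulls and signals.

A *correction* is a possibly randomized map from $Z\in\mathbb R^m$ to $p\in[0,1]^m$. It is *symmetric* if permuting the data permutes the output in distribution. We study two requirements, each imposed **under every prior**.

- **(Independence)** Given $\mathcal H_0$, the null $p$-values satisfy $\mathbb P(p_i\le u\mid\mathcal H_0)\le u$ for all $u$, are mutually independent, and are independent of the non-null $p$-values.

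- **(Joint validity)** For every $I\subseteq[m]$ and every bounded, measurable, coordinatewise nonincreasing $g$,
$$\mathbb E[g(p_I)\mid\mathcal H_0=I]\le\mathbb E\,g(U_I),\qquad U_i\overset{\rm iid}{\sim}{\rm Unif}(0,1).$$

Independence is the classical hypothesis for the BH and Storey–BH procedures (Benjamini and Hochberg, 1995; Storey et al., 2004). Joint validity is a one-sided form of the joint null criterion of Leek and Storey (2011). It says that every monotone test of an intersection hypothesis, calibrated for independent uniforms, keeps its level.

Independence implies joint validity. So does the weaker *conditional validity*, which asks that $\mathbb P(p_i\le u\mid p_{-i},\mathcal H_0)\le u$ for $i\in\mathcal H_0$. In both cases one replaces the null $p$-values by uniforms one at a time.

### 1.3 Existing Results and Their Scope

Zhao et al. (2019) and Ellis et al. (2020) apply a standard procedure to the values $p_i^{\rm std}/\tau$ with $p_i^{\rm std}\le\tau$. We call the BH version *conditional BH*. Tian and Ramdas (2019) discard large $p$-values when estimating $\pi_0$. These methods change the procedure. The randomized $p$-values of Dickhaus (2013) keep independence, but each uses only its own statistic.

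Known limits on empirical nulls arise because the null is hard to estimate or is not identifiable (Carpentier et al., 2021; Roquain and Verzelen, 2022; Kotekal and Gao, 2024; Liu and Lin, 2026). The obstruction found here is different: it holds at each fixed mixed prior, although the prior is identifiable.

Closest in spirit is Bates et al. (2023). They show that a shared calibration sample can invalidate Fisher's test for conformal $p$-values, and they restore validity conditionally on that sample with high probability. We are not aware of an earlier characterization of the corrections that satisfy either requirement above.

Several classical ideas enter our proofs: the degree of a statistical functional (Halmos, 1946), calibrators (Vovk and Wang, 2021), the Kullback–Leibler bound on the growth of an e-value (see Grünwald et al., 2024), and the multinomial test of Hoeffding (1965).

### 1.4 Our Contributions

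- For $m\ge3$, a symmetric correction satisfying independence cannot use the other statistics at all (Theorem 1).
- At every mixed prior, a single inequality characterizes the limits attainable under joint validity (Theorem 2). The corrections we construct also give finite-sample FDR control for BH and Storey–BH when $q\ge1/m$.
- The oracle is unattainable at every mixed prior. If the support has a finite accumulation point, as under the truncated Gaussian null of Seo et al., the oracle is missed at every threshold (Theorem 3).
- At each mixed prior, we obtain the optimal asymptotic power of BH under joint validity for all but countably many levels (Theorem 4). We also give an explicit finite-sample bound (Proposition 1).

**Outline.** Section 2 states the results, Section 3 evaluates an example, and Section 4 discusses their scope. The proofs are in the appendices.

## 2 Main Results

### 2.1 Restricting the Correction to Independent $p$-Values

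Write $\mathbb P_\mu$ for probability under a fixed mean vector $\mu$. The following theorem is proved in Appendix A.

**Theorem 1.** *Let $m\ge3$, and let a symmetric correction satisfy independence. Then there is a Markov kernel $\kappa$ from $\mathbb R$ to $[0,1]$ such that, for every Borel set $A$,*
$$\mathbb P(p_i\in A\mid Z)=\kappa(Z_i,A)\quad\text{almost surely}.$$
*Under every prior, $(\mathcal H_0,p)$ has the law obtained by applying $\kappa$ independently to each $Z_i$. Whenever $\mu_i>0$,*
$$\mathbb P_\mu(p_i\le u)\le\mathbb P_\mu(p_i^{\rm std}\le u),\qquad u\in[0,1].$$
*If the null $p$-values are also exactly uniform under every prior, then each $p_i$ is independent of the data.*

The reason is algebraic. Any probability is a polynomial of degree at most $m$ in the prior. If it factors into $m$ equal polynomials, each has degree at most one.

*Remark 1.* Symmetry is needed. Pair the hypotheses, set $p_{2j}=1$, and set $p_{2j-1}=1/2$ if $Z_{2j-1}>Z_{2j}$ and $p_{2j-1}=1$ otherwise. This correction satisfies independence and uses other statistics, at the price of giving up half of the hypotheses.

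### 2.2 Restricting the Correction to Jointly Valid $p$-Values

Let $\psi:\mathbb R\to[0,1]$ be nonincreasing. A sequence of corrections *attains $\psi$ at $G$* if
$$\frac1m\sum_{i=1}^m\mathbb P_G\{p_i>\psi(Z_i)+\epsilon\}\to0\qquad\text{for every }\epsilon>0 .$$
The sequence may be designed with $G$ in mind, but its joint validity must hold under all priors.

For any prior $G'$, split its marginal density into null and non-null parts:
$$a_{G'}(z)=\int_{\mu\le0}\phi(z-\mu)\,dG'(\mu),\qquad b_{G'}(z)=\int_{\mu>0}\phi(z-\mu)\,dG'(\mu).$$
A *calibrator* is a continuous nonincreasing function $e:[0,1]\to(0,\infty)$ with $\int_0^1e\le1$. Below, $f$ is always the marginal density under $G$.

**Lemma 1.** *For every jointly valid correction, all priors $G,G'$ and every calibrator $e$,*
$$\mathbb E_G\prod_{i=1}^m\frac{a_{G'}(Z_i)\,e(p_i)+b_{G'}(Z_i)}{f(Z_i)}\le1 .\tag{1}$$

This suggests defining, with $Z_1\sim f$,
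$$J_G(\psi)=\sup_{G',\,e}\ \mathbb E_G\log\frac{a_{G'}(Z_1)\,e(\psi(Z_1))+b_{G'}(Z_1)}{f(Z_1)} .\tag{2}$$
Taking $G'=G$ and $e\equiv1$ shows that $J_G\ge0$. Increasing $\psi$ cannot increase $J_G(\psi)$. The next theorem shows that (1) is asymptotically the only constraint.

**Theorem 2.** *Let $G$ be mixed and let $\psi$ be nonincreasing. Some sequence of jointly valid corrections attains $\psi$ at $G$ if and only if $J_G(\psi)=0$.*

Sufficiency rests on a check that does not involve $G$. Let $\mathcal C_r$ be the partition of $\mathbb R$ into left-open intervals with cut points $j2^{-r}$, $|j|\le r2^r$. We bin the data using $r=\lfloor\frac12\log_2m\rfloor$. This gives $K=O(\sqrt m\log m)$ cells, with counts $N=(N_c)$.

A *proposal* $v\in[0,1]^K$ assigns a $p$-value to each cell. A *split* is a nonzero integer vector $n$ with $0\le n_c\le N_c$, which represents possible null counts. For a split, put $k=\sum_cn_c$, and let $y_1\le\dots\le y_k$ list each $v_c$ exactly $n_c$ times. Define
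$$\beta(y)=\mathbb P\{U_{(j)}\le y_j\text{ for all }j\le k\},$$
where the $U_{(j)}$ are the order statistics of $k$ independent uniforms. Let $L(n,N)$ be the supremum, over all null and non-null priors, of the probability that $k$ null statistics have counts $n$ and $m-k$ non-null statistics have counts $N-n$.

A proposal is *certified* if every split satisfies at least one of the following:

- **(A)** $y_j\ge\min\{1,\ j/k+\sqrt{(\log m)/k}\}$ for all $j$;
- **(B)** $L(n,N)\le(m+1)^{-2K-2}\,\beta(y)$.

In words, each explanation of the data either leaves the null $p$-values conservative or is unlikely enough to pay for their being small. The proposal $v\equiv1$ is always certified, and increasing a certified proposal keeps it certified.

**Algorithm 1 (Certified correction).**

1. Choose a certified proposal $v$ by any measurable rule that is invariant under permutations of the data.
2. With probability $1/m$, independently of the data, replace $v$ by the all-ones proposal.
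3. Return $p_i=v_c$ whenever $Z_i$ lies in cell $c$.

**Lemma 2.**

*(i) For $m\ge2$, Algorithm 1 is symmetric and jointly valid. Applied to its output, BH and Storey–BH have FDR at most $q$ under every prior, for every $q\in[1/m,1)$.*

*(ii) Let $G$ be mixed. Let $w:\mathbb R\to(0,1]$ be nonincreasing and constant on the cells of some fixed $\mathcal C_r$, with $J_G(w)=0$. For every $\epsilon\in(0,1)$, the proposal $\min(1,w+\epsilon)$ is certified with $\mathbb P_G$-probability tending to one.*

Lemmas 1 and 2 and Theorem 2 are proved in Appendix B.

### 2.3 The Smallest Attainable $p$-Value

Let $\psi_{t,u}$ equal $u$ on $(t,\infty)$ and $1$ elsewhere, and define
$$u_G(t)=\min\{u\in[0,1]:J_G(\psi_{t,u})=0\}.$$
Appendix C shows that the minimum exists. By Theorem 2, $u_G(t)$ is the smallest limiting $p$-value that can be given to all statistics above $t$. In particular, every attainable $\psi$ satisfies $\psi\ge u_G$.

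**Theorem 3.** *Let $G$ be mixed.*

*(a) We have $J_G(\bar F_0)>0$. Hence no sequence of jointly valid corrections attains the oracle $p$-values at $G$.*

*(b) For all $\xi<t$,*
$$\bar F_0(t)\ \le\ u_G(t)\ \le\ u_G(t-)\ <\ \frac{\bar F(\xi)}{\bar\Phi(\xi)}\,\bar\Phi(t).\tag{3}$$
*The right side is less than $\bar\Phi(t)$ for all sufficiently negative $\xi$.*

*(c) If the support of $G$ has a finite accumulation point, then $u_G(t)>\bar F_0(t)$ for every $t$.*

The right side of (3) is the limiting $p$-value that conditional BH effectively uses when $\tau=\bar\Phi(\xi)$. In case (c), the best jointly valid $p$-value therefore lies strictly between conditioning and the oracle. The proof is in Appendix C.

### 2.4 Multiple Testing Procedure

We now apply the unmodified BH procedure at level $q$. Define
$$t_q=\inf\{t:u_G(t)\le q\bar F(t)\},\qquad t_q'=\inf\{t:u_G(t)<q\bar F(t)\}.$$

In Step 1 of Algorithm 1 we use the following rule. For each cut point $t$, form the proposal that equals $q\,\#\{i:Z_i>t\}/m$ above $t$ and $1$ elsewhere. Choose the certified one with the smallest $t$, or $v\equiv1$ if none is certified. This rule does not use the prior.

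**Theorem 4.** *Let $G$ be mixed and $q\in(0,1)$.*

*(a) For every sequence of jointly valid corrections, BH has $\limsup{\rm TPR}\le\bar F_1(t_q)$.*

*(b) With the rule above, BH has $\liminf{\rm TPR}\ge\bar F_1(t_q')$. Moreover, $t_q'=t_q$ for all but countably many $q$.*

*(c) The value $\bar F_1(t_q')$ strictly exceeds $\limsup{\rm TPR}$ for conventional BH, and for conditional BH with any fixed $\tau\in(0,1)$.*

*(d) If the support of $G$ has a finite accumulation point, then $\bar F_1(t_q)$ is strictly less than the limiting TPR of BH with oracle $p$-values.*

The last result is cruder but explicit, and it does not depend on how conservative the nulls are.

**Proposition 1.** *For every $m$, every prior and every jointly valid correction, the BH rejection set $\mathcal R$ satisfies*
$$\mathbb E_G|\mathcal R|\le\frac{\frac m2\int_{\mu>0}\mu^2\,dG(\mu)+\log(m+1)}{\log(1/q)-1+q}.$$

Both results are proved in Appendix D.

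## 3 Numerical Example

One simulation of Seo et al. uses $m=5{,}000$, $q=0.1$ and the prior $0.9\,\delta_{-1}+0.1\,\delta_3$. Shifting this prior by $-2.5$ gives
$$G=0.9\,\delta_{-3.5}+0.1\,\delta_{0.5},$$
and leaves the law of the oracle $p$-values unchanged.

With $x=t+3.5$, the oracle BH condition $\bar F_0(t)\le q\bar F(t)$ reads $91\,\bar\Phi(x)\le\Phi(4-x)$. This holds at $x=2.33$, so the limiting oracle TPR is at least $\Phi(1.67)>0.95$.

For every jointly valid correction, Proposition 1 instead gives
$$\limsup{\rm TPR}\le\frac{0.125}{\log10-0.9}<0.09 .$$
At $m=5{,}000$ it allows fewer than $51$ rejections on average, against $500$ expected signals.

The gap can be made as close to one as desired. Take $M_1=\delta_\Delta$ with $\Delta$ small, and then move the null atom toward $-\infty$.

## 4 Conclusion and Discussion

The dependence among empirical Bayes $p$-values cannot be removed by a better estimator of the null. Under independence, a symmetric correction learns nothing about the prior. Under joint validity it can learn something, and at mixed priors $J_G(\psi)=0$ describes exactly how much.

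Three qualifications apply. First, we do not show that BH fails to control the FDR with the $p$-values of Seo et al. We show that a guarantee for $p$-values attaining the oracle at a mixed prior cannot come from independence, conditional validity or joint validity under all priors. The bounds based on (1) use validity on exponentially unlikely events. They survive if its right side is relaxed to $\exp(o(m))$, but they do not cover validity up to a vanishing additive error.

Second, Algorithm 1 establishes attainability. It searches over all splits and is not meant for routine computation.

Finally, our impossibility results under joint validity also apply to conditionally valid corrections, but our construction is only shown to be jointly valid. The exact limits under conditional validity remain open.

## Appendix A. Proof of Theorem 1

A probability under $\mathbb P_\mu$ is the Gaussian convolution of a bounded function, so it is real analytic in $\mu$. This remains true after some coordinates of $\mu$ are integrated out.

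**Lemma A.1 (Polarization).** *Let $\gamma$ be bounded and real analytic on $\mathbb R^d$, and let $I\subseteq[d]$. Suppose that $\int\gamma\,dM^{\otimes I}\,dM'^{\otimes I^c}=0$ for all distributions $M$ on $(-\infty,0]$ and $M'$ on $(0,\infty)$. Then the average of $\gamma$ over permutations preserving $I$ is identically zero. In particular, the integral vanishes for all distributions $M,M'$ on $\mathbb R$.*

*Proof.* Take $M=\sum_{i\in I}\alpha_i\delta_{x_i}$ and $M'=\sum_{i\notin I}\alpha_i\delta_{x_i}$, with the $x_i$ in the appropriate half-lines. The integral is a polynomial in $\alpha$, homogeneous in each block. It vanishes on a product of simplices, and hence identically. Its coefficient of $\prod_i\alpha_i$ is the sum of $\gamma$ over the block permutations of $x$. That sum vanishes on an open orthant, and therefore everywhere. ∎

*Proof of Theorem 1.* Fix a Borel set $A$ and let $g(\mu)=\mathbb P_\mu(p_1\in A)$. By symmetry, $g$ is symmetric in its last $m-1$ arguments. When an argument of $g$ is a distribution, we integrate that coordinate against it.

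*Step 1. No signals.* Let $M$ be a null prior, let $x\le0$, and put $M_s=(1-s)M+s\delta_x$. Under the prior $M_s$, independence and symmetry give
$$g(M_s,\dots,M_s)^m=\mathbb P(p_i\in A\text{ for all }i).$$
The right side is a polynomial in $s$ of degree at most $m$. Hence the polynomial $g(M_s,\dots,M_s)$ is affine in $s$.

*Step 2. One signal.* Condition on $\mathcal H_0=[m]\setminus\{2\}$, with null prior $M$ and non-null prior $M_s'=(1-s)\delta_y+s\delta_{y'}$, where $y,y'>0$. Then
$$g(M,M_s',M,\dots,M)^{m-1}=\mathbb P(p_i\in A\text{ for all }i\ne2\mid\mathcal H_0).$$
The right side is affine in $s$, and $m-1\ge2$. So the affine function $g(M,M_s',M,\dots,M)$ is constant. Thus $g(M,y,M,\dots,M)$ is constant in $y>0$, and by analyticity in $y\in\mathbb R$. Integrating $y$ against $M$ identifies the constant as $g(M,\dots,M)$.

*Step 3. Marginal laws.* Differentiate the affine function of Step 1 at $s=0$. By Step 2, only the first coordinate contributes. Therefore
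$$g(x,M,\dots,M)=g(x,\dots,x)$$
for all $x\le0$ and all null priors $M$. Lemma A.1 in dimension $m-1$, followed by analytic continuation in $x$, shows that $g(\mu)$ depends only on $\mu_1$.

Define $\kappa(z,A)$ by averaging $\mathbb P(p_1\in A\mid Z)$ over independent standard normal $Z_2,\dots,Z_m$, with $Z_1=z$. Then $\kappa(Z_1,A)$ and $\mathbb P(p_1\in A\mid Z)$ have the same mean under every $\mathbb P_\mu$. By completeness of the Gaussian location family, they agree almost everywhere. Symmetry gives the claim for every $i$.

*Step 4. The joint law.* For $I\subseteq[m]$ and Borel sets $A_i$, put
$$\gamma(\mu)=\mathbb P_\mu(p_i\in A_i\text{ for all }i\in I)-\prod_{i\in I}\mathbb E_{\mu}\kappa(Z_i,A_i).$$
Independence of the null $p$-values shows that $\gamma$ satisfies the hypothesis of Lemma A.1. Its conclusion, with $M=M_1$ and $M'=M_0$, shows that the non-null $p$-values are also mutually independent given $\mathcal H_0$. The null and non-null blocks are independent by assumption, which gives the stated joint law.

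Finally, $\kappa(\cdot,[0,u])$ is a level-$u$ test of $N(0,1)$, so the Neyman–Pearson lemma gives the comparison with $p_i^{\rm std}$. If the null $p$-values are exact, this test has mean $u$ under $N(x,1)$ for all $x\le0$. By completeness, it equals $u$ almost everywhere. ∎

## Appendix B. Proof of Lemmas 1 and 2 and Theorem 2

The supremum in (2) is unchanged if we allow all bounded nonincreasing $e\ge0$ with $\int e\le1$. Indeed, for any $\delta>0$, such a function is at most $1+\delta$ times a calibrator. We use this larger class when convenient.

We need three standard facts. Here $U_{(j)}$ are the order statistics of $k$ independent uniforms.

- **(F1)** $\mathbb P\{\max_j(U_{(j)}-j/k)>x\}\le2\exp(-2kx^2)$ for $x>0$ (Massart, 1990).
- **(F2)** $\mathbb P\{U_{(j)}\le j/k\text{ for all }j\}=(k+1)^{k-1}/k^k\ge1/k$. This is the count of parking functions (Konheim and Weiss, 1966).
- **(F3)** If $k_1+\dots+k_d=k$, then $(k+1)^{-d}\le\binom{k}{k_1,\dots,k_d}\prod_l(k_l/k)^{k_l}\le1$ (Cover and Thomas, 2006, Chapter 11).

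*Proof of Lemma 1.* Joint validity under $G'$ gives $\mathbb E_{G'}\prod_{i\in\mathcal H_0}e(p_i)\le1$. Given $(Z,p)$, the events $\{i\in\mathcal H_0\}$ are independent, with probabilities $a_{G'}/(a_{G'}+b_{G'})$ evaluated at $Z_i$. Integrate them out, and then change the density of each $Z_i$ from $a_{G'}+b_{G'}$ to $f$. ∎

*Proof of Lemma 2(i).* Symmetry is immediate. Condition on $\mathcal H_0=I$ with $k=|I|\ge1$. Let $n$ be the true split, and let $W$ be $\beta$ evaluated at the sorted null $p$-values.

There are at most $(m+1)^{2K}$ pairs $(n,N)$, and each has probability at most $L(n,N)$. Hence
$$\mathbb P\{L(n,N)\le(m+1)^{-2K-2}\alpha\}\le\alpha m^{-2}.\tag{4}$$
By (F1), condition (A) implies $W\ge1-2m^{-2}$. For $\alpha<1-2m^{-2}$, the event $W\le\alpha$ therefore forces (B), and (4) gives $\mathbb P(W\le\alpha)\le\alpha$. For $1-2m^{-2}\le\alpha<1$, Step 2 of the algorithm gives $\mathbb P(W\le\alpha)\le1-1/m\le\alpha$.

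Let $S\subseteq[0,1]^I$ be a Borel set that is closed under permuting and decreasing coordinates. If $p_I\in S$, then $W\le{\rm Leb}(S)$. Thus $\mathbb P(p_I\in S)\le{\rm Leb}(S)$. Since $p_I$ is exchangeable, we may symmetrize $g$ in the definition of joint validity. The upper level sets of the symmetrized $g$ are such sets $S$, and joint validity follows.

By (4) with $\alpha=1$, the true split satisfies (A) for the chosen proposal with probability at least $1-m^{-2}$. On that event,
$$\#\{i\in I:p_i\le u\}\le ku\qquad\text{for all }u\in[0,1].$$
In particular, Storey's estimate $\hat\pi_0=(1+\#\{i:p_i>\lambda\})/\{m(1-\lambda)\}$ is at least $k/m$. Both procedures use a threshold $u$ with $m\hat\pi_0u\le q|\mathcal R|$, where $\hat\pi_0=1$ for BH. Their false discovery proportion is therefore at most $q$ on this event. Neither rejects anything on the all-ones output. Hence
$${\rm FDR}\le(1-1/m)(q+m^{-2})\le q\qquad\text{for }q\ge1/m .\qquad∎$$

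For part (ii), we first show that the condition $J_G(w)=0$ survives binning and sampling. Let $\mathcal C$ be a finite partition into intervals on whose cells $w$ is constant. For a distribution $P$, define
$$J(\mathcal C,P)=\sup_{G',e}\sum_{c\in\mathcal C}P(c)\log\frac{\int_c\rho}{P(c)},\qquad\rho=a_{G'}\,e(w)+b_{G'} .$$
Let $\hat J_m$ be its value for the bins of Algorithm 1 and the empirical distribution $\hat F_m$.

**Lemma B.1.** *Under the assumptions of Lemma 2(ii), $\limsup_m\hat J_m\le0$ almost surely.*

*Proof.* Put $C=1/\min w$. Then $e(w)\le C$ and $\int\rho\le C$. Fix $\eta\in(0,1)$, and let $\tilde\rho$ correspond to $(1-\eta)G'+\eta G$ and $(1-\eta)e+\eta$. We have
$$\tilde\rho\ge(1-\eta)^2\rho,\qquad\tilde\rho\ge\eta^2f .$$

On either tail cell $c=(-\infty,-R]$ or $c=(R,\infty)$,
$$F(c)\log\frac{\int_c\tilde\rho}{F(c)}-\int_cf\log\frac{\tilde\rho}f\le F(c)\log\frac{C}{\eta^2F(c)},$$
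which tends to zero as $R\to\infty$. On $[-R,R]$, between the jumps of $w$, the function $\log(\tilde\rho/f)$ has a Lipschitz constant that does not depend on $(G',e)$. Choosing $R$ large and then the inner cells short, we obtain a fixed partition $\mathcal C$ with dyadic cut points such that
$$J(\mathcal C,F)\le J_G(w)+\eta-2\log(1-\eta).$$

For large $m$ the bins refine $\mathcal C$, so the log-sum inequality gives $\hat J_m\le J(\mathcal C,\hat F_m)$. Let $\theta_m=\min_{c\in\mathcal C}\hat F_m(c)/F(c)$, which tends to one almost surely. Since $\log(\int_c\rho/C)\le0$,
$$J(\mathcal C,\hat F_m)\le\theta_m\sup_{G',e}\sum_cF(c)\log\frac{\int_c\rho}C+\sum_c\hat F_m(c)\log\frac C{\hat F_m(c)}\ \longrightarrow\ J(\mathcal C,F).$$
Now let $\eta\downarrow0$. ∎

*Proof of Lemma 2(ii).* We show that, almost surely for all large $m$, every split satisfies (A) or (B).

*Step 1. Splits with few nulls.* Since $G$ charges $(-\infty,0)$, we have $F(z)/\Phi(z)\to\infty$ as $z\to-\infty$. Choose an integer $z_0$ with $3c_0:=F(z_0)-\Phi(z_0)>0$. Then choose $\delta\in(0,c_0]$ with $\delta\log(1/\epsilon)\le c_0^2$.

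Eventually $\hat F_m(z_0)\ge F(z_0)-c_0$. A split with $k<\delta m$ then places at least $m\{\Phi(z_0)+c_0\}$ non-null statistics in $(-\infty,z_0]$. Each of them falls there with probability at most $\Phi(z_0)$, so Hoeffding's inequality gives $L(n,N)\le\exp(-2c_0^2m)$. On the other hand, $\beta(y)\ge\epsilon^k\ge\exp(-c_0^2m)$. Since $K\log m=o(m)$, condition (B) holds.

*Step 2. An upper bound on $L$.* Now let $k\ge\delta m$. Let $x_1\le\dots\le x_k$ list the values of $w$ on the split, so that $y_j=\min(1,x_j+\epsilon)$.

Let $Q$ be the greatest convex minorant on $[0,1]$ of the points $(0,0)$ and $(j/k,x_j)$. It is strictly increasing and piecewise linear. It has at most $d$ pieces, where $d$ is the number of values of $w$.

Let $e$ be the left-continuous density of $Q(U)$, where $U$ is uniform. This is the estimator of Grenander (1956), and it is bounded and nonincreasing. Put
$$D=\int_0^1e\log e=-\int_0^1\log Q' .$$
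If $j/k$ lies in a piece $(s,s']$ of $Q$, then $x_j\le Q(s')$, so $e(x_j)$ is at least the reciprocal slope of that piece. Hence $\prod_je(x_j)\ge\exp(kD)$.

Given null and non-null priors, let $G'$ be their mixture with weights $k/m$ and $1-k/m$. Let $A_c=\int_ca_{G'}$ and $B_c=\int_cb_{G'}$. By (F3), the probability appearing in $L(n,N)$ is at most
$$\prod_c\Big(\frac{mA_c}{n_c}\Big)^{n_c}\Big(\frac{mB_c}{N_c-n_c}\Big)^{N_c-n_c}.$$
Multiply by $\prod_ce(w_c)^{n_c}=\prod_je(x_j)$ and apply the weighted arithmetic–geometric mean inequality in each cell. The result is at most
$$\prod_c\Big(\frac{m\{A_ce(w_c)+B_c\}}{N_c}\Big)^{N_c}\le\exp(m\hat J_m).$$
Therefore
$$L(n,N)\le\exp(m\hat J_m-kD).\tag{5}$$

*Step 3. A lower bound on $\beta$.* We use the displacement interpolation of McCann (1997),
$$Q_\epsilon(s)=(1-\epsilon)Q(s)+\epsilon s,$$
which satisfies $Q_\epsilon(j/k)\le y_j$. Suppose the $l$th piece of $Q$ has length $k_l/k$. By (F3), the probability that exactly $k_l$ of $k$ uniforms fall in its image under $Q_\epsilon$, for every $l$, is at least
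$$(k+1)^{-d}\exp\Big(k\int_0^1\log Q_\epsilon'\Big).$$
Given this event, (F2) applied within each piece shows that $U_{(j)}\le Q_\epsilon(j/k)$ for all $j$ with probability at least $k^{-d}$. Concavity gives $\log Q_\epsilon'\ge(1-\epsilon)\log Q'$. Hence
$$\beta(y)\ge(m+1)^{-2d}\exp\{-(1-\epsilon)kD\}.\tag{6}$$

*Step 4. Conclusion.* If $D>\epsilon^2/2$, then (5) and (6) give
$$L(n,N)/\beta(y)\le(m+1)^{2d}\exp\{m(\hat J_m-\delta\epsilon^3/2)\},$$
and (B) follows from Lemma B.1.

If $D\le\epsilon^2/2$, Pinsker's inequality gives $s-Q(s)\le\sqrt{D/2}\le\epsilon/2$ for all $s$. Then $y_j\ge\min(1,j/k+\epsilon/2)$, and (A) holds for large $m$ because $k\ge\delta m$. All these bounds are uniform over splits. ∎

*Proof of Theorem 2.* Suppose that $\psi$ is attained. Fix $G'$, a calibrator $e$ and $\epsilon>0$. Let $Y_i$ be the logarithm of the $i$th factor in (1) with $p_i$ replaced by $\min\{1,\psi(Z_i)+\epsilon\}$. The logarithm of the product in (1) is at least
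$$\sum_iY_i-\log\frac{e(0)}{e(1)}\cdot\#\{i:p_i>\psi(Z_i)+\epsilon\}=\sum_iY_i-o_P(m).$$
The $Y_i$ are i.i.d. with integrable positive part. If $\mathbb EY_1>0$, the product would tend to infinity in probability, contradicting (1). So $\mathbb EY_1\le0$. Since $\log e$ is uniformly continuous, letting $\epsilon\downarrow0$ gives $J_G(\psi)=0$.

Conversely, suppose that $J_G(\psi)=0$. On each cell $c$ of $\mathcal C_r$, set $w_r=\max(1/r,\sup_c\psi)$. Then $w_r\ge\psi$, so $J_G(w_r)=0$, and $w_r\to\psi$ at every continuity point of $\psi$.

By Lemma 2(ii), there is a sequence $r_m\to\infty$, growing slowly enough that $\min(1,w_{r_m}+1/r_m)$ is certified with probability tending to one. In Algorithm 1, choose this proposal when it is certified, and $v\equiv1$ otherwise. The resulting corrections are jointly valid. They attain $\psi$ because $\psi$ has only countably many discontinuities. ∎

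## Appendix C. Proof of Theorem 3

Expectations in this appendix are over $z\sim f$. We use two monotone likelihood ratio facts: $b_{G'}/a_{G'}$ is nondecreasing, and $a_{G'}/\phi$ is nonincreasing.

For fixed $G'$ and a calibrator $e$, put $f'=a_{G'}+b_{G'}$ and $\ell=a_{G'}/f'$. The expectation in (2) equals
$$-{\rm KL}(f\|f')+\mathbb E\log\{\ell\,e(\psi)+1-\ell\}.$$
For $\psi=\psi_{t,u}$, the second term is continuous in $(t,u)$. So the set $\{(t,u):J_G(\psi_{t,u})=0\}$ is closed, and it contains every $(t,1)$. It follows that $u_G$ is well defined, nonincreasing and right-continuous.

For $0<u<1$, write $h(z)=\mathbb I(z>t)-u$. Every calibrator satisfies $ue(u)+(1-u)e(1)\le1$, so $e(\psi_{t,u})\le1+sh$ with $s=\{1-e(1)\}/u$. Equality holds for the step function $e(p)=1+s\{\mathbb I(p\le u)-u\}$. Therefore
$$J_G(\psi_{t,u})=\sup_{G',\ 0\le s\le1/u}\mathbb E\log\frac{a_{G'}(1+sh)+b_{G'}}f .\tag{7}$$

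*Proof of (a).* Let $\pi'=\pi_0+\pi_1/2$ and $\omega=(\pi_0f_0+\pi_1f_1/2)/f$. For $0<s\le1/2$, define
$$G'=\pi'\{(1-s)M_0+s\delta_0\}+\tfrac12\pi_1M_1,\qquad e(\bar F_0(z))=\frac{\omega(z)f(z)}{\pi'f_0(z)} .$$
The function $e$ is nonincreasing and integrates to one. With $\psi=\bar F_0$, the ratio in (2) is $1+s\omega(\phi/f_0-1)$. By monotone convergence,
$$\lim_{s\downarrow0}\frac1s\,\mathbb E\log\{1+s\omega(\phi/f_0-1)\}=\frac{\pi_1}2\Big(\int\frac{\phi}{f_0}\,f_1-1\Big).$$
This limit is positive, possibly infinite. Indeed, $\phi/f_0$ is strictly increasing because $M_0\ne\delta_0$, it has mean one under $F_0$, and $F_1$ is strictly stochastically larger than $F_0$.

Fix $s$ for which the expectation is positive. The functions $\min(e,n)$, $n\ge1$, are calibrators, and the ratio in (2) is at least $1/2$ for each of them. Monotone convergence in $n$ gives $J_G(\bar F_0)>0$. ∎

*Proof of (b).* With $G'=G$, the derivative at $s=0$ of the expectation in (7) is $\pi_0\{\bar F_0(t)-u\}$. This proves $u_G\ge\bar F_0$. The last claim of (b) holds because $F(\xi)>\Phi(\xi)$ for very negative $\xi$.

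For the strict inequality, put $u=\bar F(\xi)\bar\Phi(t)/\bar\Phi(\xi)$ and suppose that $u_G(t-)\ge u$. Take strictly increasing sequences $t_n\to t$ and $u_n\to u$, with corresponding functions $h_n$. By (7), there are priors $G_n$, with parts $a_n$ and $b_n$, and bounded numbers $s_n\ge0$ such that
$$\mathbb E\log\frac{a_n(1+s_nh_n)+b_n}f>0 .$$
Since $\mathbb E\log\{(a_n+b_n)/f\}\le0$ and $\log(1+x)\le x$, this implies
$$\mathbb E\,\frac{a_nh_n}{a_n+b_n}>0 .\tag{8}$$

Pass to a subsequence along which $s_n\to s$ and the null and non-null parts of $G_n$ converge vaguely. The limits are measures $\Gamma_0$ on $(-\infty,0]$ and $\Gamma_1$ on $[0,\infty)$, with total mass at most one. Their Gaussian convolutions $a$ and $b$ are the pointwise limits of $a_n$ and $b_n$. The ratios above have bounded means, so the positive parts of their logarithms are uniformly integrable. Fatou's lemma gives
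$$V:=\mathbb E\log\frac{a(1+sh)+b}f\ge0 .$$
In particular, $a+b$ is positive.

Let $A_1,B_1,P_1$ be the integrals of $a,b,f$ over $(\xi,\infty)$, and let $A_0,B_0,P_0$ be those over $(-\infty,\xi]$. Put $\ell_j=A_j/(A_j+B_j)$. The two likelihood ratio facts also hold for $a$ and $b$. They give $\ell_1\le\ell_0$ and $\int_t^\infty a\le A_1\bar\Phi(t)/\bar\Phi(\xi)=A_1u/P_1$. Thus
$$\int_\xi^\infty ah\le A_1uP_0/P_1,\qquad\int_{-\infty}^\xi ah=-A_0u .\tag{9}$$
Jensen's inequality on each of the two intervals now yields
$$V\le\sum_{j=0}^1P_j\log\frac{A_j+B_j}{P_j}+P_1\log\Big(1+\frac{su\ell_1P_0}{P_1}\Big)+P_0\log(1-su\ell_0)\le suP_0(\ell_1-\ell_0)\le0 .$$

Equality must hold throughout, so $\{a(1+sh)+b\}/f$ is almost everywhere constant on $(\xi,\infty)$. Its jump at $t$ is $sa(t)/f(t)$, and hence $sa\equiv0$. Then $V=0$ forces $a+b=f$, that is, $\Gamma_0+\Gamma_1=G$.

Since $G$ is mixed, $b/a$ is now strictly increasing, so $\ell_1<\ell_0$. By (9), $\int ah\le uP_0(\ell_1-\ell_0)<0$. But bounded convergence in (8) gives $\int ah\ge0$, a contradiction. ∎

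*Proof of (c).* Let $M\in\{M_0,M_1\}$ have a support with a finite accumulation point. We first claim that the functions
$$g_r(z)=\int\phi(z-\mu)\,r(\mu)\,dM(\mu),\qquad r\text{ bounded},$$
are dense in $L^2(dz/f)$.

Suppose that $v\in L^2(f\,dz)$ satisfies $\int vg_r=0$ for all $r$. Since $f(z)\ge c\exp(-z^2/2-C|z|)$ for some $c,C>0$, the Cauchy–Schwarz inequality shows that $v*\phi$ extends to an entire function. It vanishes $M$-almost everywhere, hence on the support of $M$, hence identically. Uniqueness of Laplace transforms gives $v=0$, which proves the claim.

Fix $t$ and put $u=\bar F_0(t)$. Consider priors $G'=G+s\zeta$ for small $s>0$, where $\zeta$ is a signed measure of total mass zero. Let $\dot a$ and $\dot b$ be the Gaussian convolutions of its null and non-null parts, and suppose that $\dot a/f$ and $\dot b/f$ are bounded. Use the same $s$ in (7). Since $\int f_0h=0$, the expectation there is $s^2S+O(s^3)$, where
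$$S=\int\dot a\,h-\frac12\int\frac{(\pi_0f_0h+\dot a+\dot b)^2}{f}.$$
It suffices to make $S$ positive. Fix $\Lambda>0$.

- If $M=M_0$, take $\dot a=g_r$ and $\dot b=-(\int g_r)f_1$, and let $g_r\to\Lambda f_1$ in $L^2(dz/f)$.
- If $M=M_1$, take $\dot b=-g_r$ and $\dot a=(\int g_r)\phi$, and let $g_r\to\Lambda\phi$. Here $\phi/f$ is bounded because $G$ is mixed, and the mass added at zero is eventually positive.

In both cases $\dot a+\dot b\to0$ in $L^2(dz/f)$, so the second term of $S$ tends to a limit that does not depend on $\Lambda$. The first term tends to $\Lambda\{\bar F_1(t)-u\}$ or $\Lambda\{\bar\Phi(t)-u\}$, respectively, and both differences are positive. Taking $\Lambda$ large makes $S>0$. Hence $J_G(\psi_{t,u})>0$, and so $u_G(t)>u$. ∎

## Appendix D. Proof of Theorem 4 and Proposition 1

The following lemma covers arbitrary jointly valid corrections, including those that do not rank the hypotheses by $Z_i$.

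**Lemma D.1.** *If $0\le u<u_G(t)$, every sequence of jointly valid corrections satisfies*
$$\mathbb P_G\big(\#\{i:p_i\le u\}\ge\#\{i:Z_i>t\}\big)\to0 .$$

*Proof.* Choose $G'$ and a calibrator $e$ for which the expectation in (2) is positive at $\psi_{t,u}$. The function
$$d=\log\frac{a_{G'}e(u)+b_{G'}}{a_{G'}e(1)+b_{G'}}$$
is nonnegative and nonincreasing. On the event in question, therefore,
$$\sum_{i:\,p_i\le u}d(Z_i)\ge\sum_{i:\,Z_i>t}d(Z_i).$$
So on this event the product in (1) is at least the same product with $p_i$ replaced by $\psi_{t,u}(Z_i)$. The latter product tends to infinity in probability. Markov's inequality applied to (1) completes the proof. ∎

*Proof of Theorem 4.* Both thresholds are finite, since $\bar F_0\le u_G\le\bar\Phi$ and $\bar\Phi/\bar F\to0$ at $+\infty$.

(a) Fix $t<t_q$. For each $s\in[\bar F(t),1]$ there is a $t'$ with
$$\bar F(t')<s\qquad\text{and}\qquad u_G(t')>qs .$$
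For $s<1$, this follows from the right-continuity of $u_G$ at $\bar F^{-1}(s)$. For $s=1$, it follows from $u_G\ge\bar F_0$.

Choose $u\in(qs,u_G(t'))$. Every $p$-value rejected by BH is at most $q|\mathcal R|/m$. By Lemma D.1 at $(t',u)$ and the law of large numbers, $|\mathcal R|/m$ avoids a fixed neighborhood of $s$ with probability tending to one. Compactness then gives $\mathbb P\{|\mathcal R|\ge m\bar F(t)\}\to0$.

The posterior non-null probability $\chi=\pi_1f_1/f$ is increasing. Hence
$$\mathbb E|\mathcal R\setminus\mathcal H_0|=\mathbb E\sum_{i\in\mathcal R}\chi(Z_i)\le\chi(t)\,\mathbb E|\mathcal R|+m\,\mathbb E\{\chi(Z_1)-\chi(t)\}_+\le m\pi_1\bar F_1(t)+o(m).$$
The non-null proportion converges to $\pi_1$, so $\limsup{\rm TPR}\le\bar F_1(t)$. Now let $t\uparrow t_q$.

(b) Suppose that $u_G(t)<q\bar F(t)$. For every dyadic $t'>t$ close enough to $t$, there is an $\epsilon>0$ with $u_G(t')+\epsilon<q\bar F(t')$. Apply Lemma 2(ii) to $w=\psi_{t',u_G(t')}$. With probability tending to one, the proposal with cut point $t'$ dominates $\min(1,w+\epsilon)$ and is therefore certified. BH then rejects every $Z_i>t'$, unless Step 2 intervenes. Letting $t'\downarrow t$ and taking the infimum over such $t$ gives the bound.

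For $q'<q$ we have $t_q\le t_q'\le t_{q'}$. So the two thresholds agree at every continuity point of the monotone map $q\mapsto t_q$.

(c) Put $\tau=\bar\Phi(\xi)$, and let $t_C>\xi$ be the smallest $t\ge\xi$ with
$$\bar F(\xi)\bar\Phi(t)/\bar\Phi(\xi)\le q\bar F(t).$$
By the Glivenko–Cantelli theorem, the rejection threshold of conditional BH has $\liminf$ at least $t_C$. Its $\limsup{\rm TPR}$ is therefore at most $\bar F_1(t_C)$. By (3), $u_G(t_C-)<q\bar F(t_C)$, so $t_q'<t_C$. The same argument with $u_G(t-)<\bar\Phi(t)$ covers conventional BH.

(d) The ratio $\bar F_0/\bar F$ decreases strictly from one to zero. By the Glivenko–Cantelli theorem, the oracle threshold converges to the unique $t_O$ at which this ratio equals $q$, and the oracle TPR converges to $\bar F_1(t_O)$. By Theorem 3(c), the closed set $\{t:u_G(t)\le q\bar F(t)\}$ does not meet $(-\infty,t_O]$. Hence $t_q>t_O$. ∎

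*Proof of Proposition 1.* Let $G'$ be the law of $\min(\mu,0)$ under $G$, and let $f'$ be its marginal density. Convexity of relative entropy gives
$${\rm KL}(f\|f')\le\tfrac12\int_{\mu>0}\mu^2\,dG(\mu).$$
Every hypothesis is null under $G'$. Put $c_q=\log(1/q)-1+q$. Joint validity and the Chernoff bound give
$$\mathbb P_{G'}(|\mathcal R|=k)\le\mathbb P\{{\rm Bin}(m,qk/m)\ge k\}\le\exp(-c_qk).$$
Thus $\mathbb E_{G'}\exp(c_q|\mathcal R|)\le m+1$.

The laws of $(Z,p)$ under $G$ and $G'$ have relative entropy $m\,{\rm KL}(f\|f')$. The variational inequality $\mathbb E_PX\le{\rm KL}(P\|P')+\log\mathbb E_{P'}\exp(X)$ therefore yields
$$c_q\,\mathbb E_G|\mathcal R|\le m\,{\rm KL}(f\|f')+\log(m+1).\qquad∎$$
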